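\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\KL}{\mathcal{KL}}
\setlist[enumerate]{label=\textup{(\roman*)}}

\title{A Short Proof of the Nozari--Tallapragada--Cort\'es Theorem on
  Event-Triggered Stabilization with Time-Varying Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  This paper gives a short proof of a theorem of Nozari, Tallapragada,
  and Cort\'es on event-triggered predictor feedback with time-varying
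  sensing and actuation delay. The theorem concerns forward complete
  plants that a globally Lipschitz feedback makes input-to-state
  stable. For a known actuation delay, exact prediction, and a locally
  Lipschitz triggering gain, it asserts global asymptotic stability
  and a positive lower bound, depending on the initial data, on the
  inter-event times. We index each event by the time at which it
  reaches the plant, which removes the delay from the closed loop. The
  inter-event bound then follows by comparing the diameter of an arc
  of the trajectory with its length, and the stability estimate by
  integrating the dissipation inequality once. The proof needs no
  Lyapunov--Krasovskii functional, backstepping transformation,
  Riccati inequality, or comparison principle. It also needs no upper
  bound on the delay.
\end{abstract}

\section{Introduction}\label{sec:intro}

An event-triggered controller holds its output until the state has
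moved far enough to justify an update. Its analysis has to show that
the held values stabilize the plant and that the updates do not become
arbitrarily frequent. Long delays appear to complicate both tasks,
since many updates may be in transit at once. \citet[Thms.~4.3
and~4.4]{NTC} proved that a predictor-based design has both properties
for a broad class of nonlinear plants. This paper proves their
result, for the same controller and the same events, by an elementary
argument of about one page.

\emph{Literature review:} The proof in~\citep{NTC}, the only one we
know of, follows the Lyapunov approach to predictor feedback
of~\citet{BK13}. It transforms the input by backstepping, builds a
functional from a weighted supremum of the transformed input, and
differentiates that supremum through a limit of $L^{2n}$ norms. The
comparison principle then gives a decay estimate, which two lemmas
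of~\citep{BK13} carry back to the original variables. The inter-event
times are bounded, as in~\citep{Tab07}, through a Riccati inequality
for the ratio of the error to the state. Other event-triggered
predictor designs, for linear plants, appear in~\citep{SF16,MMB22}.

Several ideas that we use have earlier sources. That an exact
predictor leaves a delay-free loop after a finite transient is the
principle behind predictor feedback. It is used for sampled-data
control by~\citet{KK12}. Closest to our treatment,
\citet[Sec.~IV]{BK17} use it in place of a Lyapunov functional, for
constant delays and continuously updated inputs. The decrease of an
ISS-Lyapunov function under a relative threshold is due
to~\citet{Tab07}. For delay-free systems, \citet{LJ15} bound
inter-event times by dividing a distance by a speed. Our diameter
argument is a variant of that reasoning, in the spirit of the
classical lower bounds on periods of Lipschitz vector
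fields~\citep{LY71}.

\emph{Statement of contributions:} Our contribution is the proof; the
design and the theorem belong to~\citep{NTC}. We assume a forward
complete plant, a globally Lipschitz input-to-state stabilizer, a
known actuation delay, exact prediction, and a locally Lipschitz
triggering gain. First, we derive the inter-event bound and the full
$\KL$ estimate on the state and the input history from a single
description of the closed loop, equation~\eqref{eq:key}. No theorem on
predictor feedback or on delay-free event-triggered control is
invoked, and the Riccati and comparison arguments usual in the
delay-free case are also avoided. Second, the same argument covers
delayed and sampled sensing, and it dispenses with two of the original
bounds on the actuation delay. Finally, two remarks recover the
original inter-event constant and show that the Lipschitz condition on
the gain can be dropped for stability but not for the inter-event
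bound.

\section{Preliminaries}\label{sec:prelims}

We write $|\cdot|$ for the Euclidean norm and $t_+=\max\{t,0\}$. The
classes $\Kc$, $\Kc_\infty$, and $\KL$ have their usual meaning, and
all inputs are measurable. Let $f:\real^n\times\real^m\to\real^n$ be
continuously differentiable with $f(0,0)=0$. The system
\begin{align}\label{eq:open}
  \dot x=f(x,v)
\end{align}
is \emph{forward complete} if no solution with a bounded input escapes
in finite time. We use one classical property of such systems.

\begin{lemma}[\textit{Bound over a Finite Horizon}]\label{lem:fc}
  If~\eqref{eq:open} is forward complete, then for each $T>0$ there is
  $\chi\in\Kc_\infty$ such that every solution with bounded input
  satisfies
  \begin{align*}
    |x(t)|\le\chi\Big(|x(0)|+\sup_{0\le s<T}|v(s)|\Big),
    \qquad 0\le t\le T.
  \end{align*}
\end{lemma}

This is the boundedness of reachable sets~\citep[Prop.~5.1]{LSW96}
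combined with Gronwall's inequality. It involves no delay, feedback,
or triggering. For completeness, the appendix contains a proof.

\section{Problem Statement}\label{sec:problem}

The plant is
\begin{align}\label{eq:plant}
  \dot x(t)=f\big(x(t),u(\phi(t))\big)\qquad\text{for almost all }t\ge0,
\end{align}
where $t-\phi(t)>0$ is the actuation delay. The controller starts at a
fixed time $t_0\ge0$ and updates $u$ at times $t_0<t_1<\cdots$. On
$[\phi(0),t_0)$ the input is an arbitrary bounded function, and we
measure the initial data by
\begin{align}\label{eq:r}
  r=|x(0)|+\sup_{\phi(0)\le\tau<t_0}|u(\tau)|.
\end{align}
There are two models of sensing.
\begin{enumerate}
\item \textbf{Continuous sensing:} The controller knows $x(t)$ at
  time~$t$.
\item \textbf{Delayed and sampled sensing:} The state is sampled at
  times $0=\tau_0<\tau_1<\cdots$ with no finite accumulation point.
  The sample $x(\tau_\ell)$ arrives, with its time stamp, at
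  $\psi^{-1}(\tau_\ell)$, where $\psi$ is increasing and
  $\psi(t)\le t$. Here $t_0=\psi^{-1}(0)$ and $u=0$ on $[0,t_0)$.
\end{enumerate}

\begin{assumption}[\textit{Standing assumptions}]\label{assum}
  \leavevmode
  \begin{enumerate}
  \item The map $f$ is $C^1$ and vanishes at $(0,0)$,
    and~\eqref{eq:open} is forward complete.
  \item The function $\phi$ is $C^1$, is known to the controller, and
    satisfies $\dot\phi\ge m_2$ for some $m_2>0$.
  \item A feedback $K:\real^n\to\real^m$ with $K(0)=0$ and global
    Lipschitz constant $L_K>0$ is given, along with a $C^1$ function
    $S$ and $\alpha_1,\alpha_2,\gamma,\rho\in\Kc_\infty$ such that,
    for all $x$ and $w$,
    \begin{align}\label{eq:iss}
      \alpha_1(|x|)\le S(x)\le\alpha_2(|x|),\qquad
      \nabla S(x)\cdot f(x,K(x)+w)\le-\gamma(|x|)+\rho(|w|).
    \end{align}
  \end{enumerate}
\end{assumption}

The existence of $S$ is equivalent to input-to-state stability (ISS)
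of $\dot x=f(x,K(x)+w)$ \citep{SW95}. We list it among the data
because the trigger is defined in terms of $\gamma$ and $\rho$.
In~\citep{NTC}, it is further assumed that $t-\phi(t)$ and
$\dot\phi(t)$ are bounded above and that the initial input is $C^1$.
We do not need these conditions.

\begin{problem}[\textit{Direct Analysis of the Closed Loop}]\label{problem}
  For the controller of~\citep{NTC} with a locally Lipschitz
  triggering gain, deduce global asymptotic stability and a lower
  bound on $t_{k+1}-t_k$ directly from Assumption~\ref{assum}.
\end{problem}

\section{Event-Triggered Design and Analysis}\label{sec:control}

We first recall the controller. We then solve Problem~\ref{problem}
for continuous sensing and an arbitrary starting time $t_0$. Delayed
and sampled sensing will be a special case.

\subsection{Predictor Feedback}\label{sec:pred}

Since $\dot\phi\ge m_2$, the inverse $\sigma=\phi^{-1}$ is an
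increasing $C^1$ map of $[\phi(0),\infty)$ onto $[0,\infty)$. An input
issued at $t$ reaches the plant at $\sigma(t)$. Given a measurement
$x(\tau)$ with $0\le\tau\le t$, the controller obtains the prediction
$p(t)$ by solving
\begin{align}\label{eq:pred}
  p(\xi)=x(\tau)+\int_{\phi(\tau)}^{\xi}\dot\sigma(s)f(p(s),u(s))\,ds,
  \qquad \phi(\tau)\le\xi\le t.
\end{align}
This uses only inputs issued before $t$. Under continuous sensing,
$\tau=t$. By the chain rule, $x\circ\sigma$ solves~\eqref{eq:pred}, so
uniqueness of solutions gives, for every choice of $\tau$,
\begin{align}\label{eq:exact}
  p(t)=x(\sigma(t)).
\end{align}
As in~\citep{NTC}, we take~\eqref{eq:pred} to be solved exactly.

\subsection{The Event-Triggered Control Law}\label{sec:law}

Fix $\theta\in(0,1)$ and write $p_k=p(t_k)$. The control is
\begin{align}\label{eq:u}
  u(t)=K(p_k),\qquad t_k\le t<t_{k+1},
\end{align}
where $t_{k+1}$ is the first time after $t_k$ at which equality holds
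in
\begin{align}\label{eq:trig}
  \rho\big(2L_K|p(t)-p_k|\big)\le\theta\gamma(|p(t)|).
\end{align}
If there is no such time, then $t_{k+1}=\infty$ and the sequence ends.
We also set $t_{k+1}=\infty$ if $p_k=0$, since $p$ and $u$ then remain
zero and there is nothing to update. With the $\Kc_\infty$ functions
\begin{align*}
  \Gc(q)=\gamma^{-1}\big(\rho(q)/\theta\big),\qquad
  \Gamma(q)=\Gc(2L_Kq),
\end{align*}
condition~\eqref{eq:trig} reads $\Gamma(|p(t)-p_k|)\le|p(t)|$. We call
$\Gc$ the \emph{triggering gain}.

\subsection{Convergence Analysis}\label{sec:analysis}

The case $t_0=0$ of the next result contains~\citep[Thm.~4.3]{NTC}.

\begin{theorem}[\textit{Minimum Inter-Event Time and Global Asymptotic
    Stability}]\label{thm:main}
  Let Assumption~\ref{assum} hold, let $\Gc$ be locally Lipschitz on
  $[0,\infty)$, and fix $t_0\ge0$. For every $x(0)$ and every bounded
  input on $[\phi(0),t_0)$, the plant~\eqref{eq:plant} with continuous
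  sensing and the controller~\eqref{eq:pred}, \eqref{eq:u},
  \eqref{eq:trig} has a unique solution on $[0,\infty)$. Moreover,
  with $r$ as in~\eqref{eq:r},
  \begin{enumerate}
  \item there is $\delta=\delta(r)>0$ such that
    $t_{k+1}-t_k\ge\delta$ for every $k\ge0$ with $t_k<\infty$;
  \item there is $\beta\in\KL$, independent of the initial data, such
    that
    \begin{align}\label{eq:gas}
      |x(t)|+\sup_{\phi(t)\le\tau\le t}|u(\tau)|\le\beta(r,t),
      \qquad t\ge0.
    \end{align}
  \end{enumerate}
\end{theorem}

\begin{proof}
  We show in turn that the state is bounded, that the events are
  separated, and that the state and the input decay.

  \emph{Step 1:} Let $s_k=\sigma(t_k)$ be the time at which the $k$th
  update reaches the plant, with $\sigma(\infty)=\infty$, and put
  $T=s_0$. By~\eqref{eq:exact}, $p_k=x(s_k)$ and the closed loop is
  \begin{align}\label{eq:key}
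    \dot x(s)=f\big(x(s),K(p_k)\big),\qquad
    \Gamma(|x(s)-p_k|)\le|x(s)|,\qquad s_k\le s<s_{k+1}.
  \end{align}
  If $s_{k+1}$ is finite, then $p_k\neq0$. The inequality is then
  strict at $s_k$, so $s_{k+1}>s_k$, and it becomes an equality at
  $s_{k+1}$. By forward completeness, these pieces determine a unique
  solution on $[0,s_*)$, where $s_*=\sup_k s_k$.

  For $w=K(p_k)-K(x(s))$, the inequality in~\eqref{eq:key} gives
  $\rho(|w|)\le\theta\gamma(|x(s)|)$. Hence, by~\eqref{eq:iss},
  \begin{align}\label{eq:decay}
    \frac{d}{ds}S(x(s))\le-(1-\theta)\gamma(|x(s)|)
  \end{align}
  on each piece, and $S(x(\cdot))$ is nonincreasing on $[T,s_*)$. On
  $[0,T]$, Lemma~\ref{lem:fc} gives $|x|\le\chi(r)$. Therefore
  \begin{align}\label{eq:bounded}
    S(x(s))\le\alpha_2(\chi(r)),\qquad
    |x(s)|\le R:=\alpha_1^{-1}\big(\alpha_2(\chi(r))\big),
    \qquad 0\le s<s_*.
  \end{align}

  \emph{Step 2:} The maps $\Gamma$, $f$, and $K$ are locally Lipschitz
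  and vanish at the origin. So there are $a,L>0$, depending on the
  initial data only through $R$, such that
  \begin{align*}
    \Gamma(|y-z|)\le a|y-z|,\qquad
    |f(y,K(z))|\le L\max\{|y|,|z|\}\qquad\text{for }|y|,|z|\le R.
  \end{align*}
  Suppose $s_{k+1}<\infty$, and let $D$ be the diameter of the arc
  $x([s_k,s_{k+1}])$. Its endpoint satisfies
  \begin{align*}
    |p_{k+1}|=\Gamma(|p_{k+1}-p_k|)\le aD,
  \end{align*}
  so the whole arc lies within $(1+a)D$ of the origin. It follows that
  $D>0$, because $p_k\ne0$, and that the speed along the arc is at
  most $L(1+a)D$. The diameter of an arc is at most its length, so
  \begin{align*}
    D\le L(1+a)D\,(s_{k+1}-s_k).
  \end{align*}
  Cancelling $D$ and using $\dot\phi\ge m_2$, we get
  \begin{align}\label{eq:delta}
    t_{k+1}-t_k\ge m_2(s_{k+1}-s_k)\ge\frac{m_2}{L(1+a)}=:\delta.
  \end{align}
  This proves (i) and shows that $s_*=\infty$.

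  \emph{Step 3:} Let
  $\alpha=(1-\theta)\,\gamma\circ\alpha_2^{-1}\circ\alpha_1$. For
  $T\le\xi\le s$, monotonicity of $S(x(\cdot))$ gives
  $\alpha_2(|x(\xi)|)\ge\alpha_1(|x(s)|)$, that is,
  $(1-\theta)\gamma(|x(\xi)|)\ge\alpha(|x(s)|)$.
  Integrating~\eqref{eq:decay} over $[T,s]$ thus yields
  \begin{align}\label{eq:implicit}
    \alpha_1(|x(s)|)+(s-T)_+\,\alpha(|x(s)|)\le\alpha_2(\chi(r)).
  \end{align}
  By~\eqref{eq:bounded}, this also holds for $0\le s\le T$. Hence
  $|x(s)|\le b(r,s)$, where $b(r,s)$ is the unique $q\ge0$ with
  $\alpha_1(q)+(s-T)_+\alpha(q)=\alpha_2(\chi(r))$. Since $\alpha_1$,
  $\alpha$, and $\alpha_2\circ\chi$ belong to $\Kc_\infty$, the
  function $b$ is continuous, of class $\Kc$ in $r$, and nonincreasing
  in $s$ with limit zero.

  Now let $\phi(t)\le\tau\le t$ and $s=\sigma(\tau)$, so that
  $s\ge t$. If $\tau<t_0$, then $t<T$ and
  $|u(\tau)|\le r\le re^{T-t}$. Otherwise $s\in[s_k,s_{k+1})$ for
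  some~$k$, and~\eqref{eq:key} gives
  \begin{align*}
    |u(\tau)|\le L_K|p_k|\le\kappa(|x(s)|)\le\kappa(b(r,t)),
    \qquad\text{where }\kappa(q)=L_K\big(q+\Gamma^{-1}(q)\big).
  \end{align*}
  Thus~\eqref{eq:gas} holds with the $\KL$ function
  $\beta(r,t)=b(r,t)+\kappa(b(r,t))+re^{T-t}$.
\end{proof}

Since $R$ increases with $r$, one $\delta$ serves for any bounded set
of initial data.

\begin{remark}[\textit{Why no functional is needed}]
  The functional in~\citep{NTC} adds to $S(x)$ a term that accounts
  for the initial input still in transit. That term vanishes after
  time $T$. A $\KL$ estimate does not require any decrease on a fixed
  bounded interval, so Lemma~\ref{lem:fc} suffices on $[0,T]$. The
  lemma is no additional cost. The same bound is used in the proof
  of~\citep[Thm.~4.4]{NTC} and in~\citep[eq.~(71)]{BK17}, and it is
  implied by~\eqref{eq:gas} restricted to $[0,T]$.
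\end{remark}

\begin{remark}[\textit{Recovering the original constant}]
  The theorem does not specify $\delta$, but the value found
  in~\citep{NTC} is also available. Choose $L_f>0$ with
  $|f(y,v)|\le L_f(|y|+|v|)$ for $|y|\le R$ and $|v|\le L_KR$. In
  Step~2, put $E=|p_{k+1}-p_k|$ and $c=a+(1+a)L_K$. Then
  $|p_{k+1}|\le aE$ and $0<|p_k|\le(1+a)E$, so
  $|\dot x|\le L_f(|x-p_{k+1}|+cE)$ along the arc. Gronwall's
  inequality, applied backward from $s_{k+1}$, gives
  $E\le cE\,(e^{L_f(s_{k+1}-s_k)}-1)$. Hence
  \begin{align*}
    t_{k+1}-t_k\ge\frac{m_2}{L_f}\,
    \ln\frac{(1+a)(1+L_K)}{a+(1+a)L_K}.
  \end{align*}
  When $a$ is $2L_K$ times the Lipschitz constant of $\Gc$, this is
  the value given by the Riccati equation in~\citep{NTC}.
\end{remark}

\subsection{Delayed and Sampled Sensing}\label{sec:sensing}

In the second sensing model, the controller solves~\eqref{eq:pred}
from the latest sample it has received. The next result
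is~\citep[Thm.~4.4]{NTC}, with the hypothesis on $\Gc$ written out.

\begin{theorem}[\textit{Guarantees under Delayed and Sampled
    Sensing}]\label{thm:sensing}
  Let Assumption~\ref{assum} hold and let $\Gc$ be locally Lipschitz
  on $[0,\infty)$. Under delayed and sampled sensing, all conclusions
  of Theorem~\ref{thm:main} hold with
  $r=|x(0)|+\sup_{\phi(0)\le\tau<0}|u(\tau)|$.
\end{theorem}

\begin{proof}
  By~\eqref{eq:exact}, the prediction does not depend on the sample
  used. The closed loop is therefore that of Theorem~\ref{thm:main}
  with $t_0=\psi^{-1}(0)$ and $u=0$ on $[0,t_0)$, and~\eqref{eq:r}
  takes the stated form.
\end{proof}

\begin{remark}[\textit{Role of the Lipschitz condition on the gain}]
  The statement of~\citep[Thm.~4.4]{NTC} does not repeat the condition
  on $\Gc$, although its proof relies on the preceding theorem, which
  assumes it. In both of our theorems, (ii) holds without the
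  condition, while (i) can fail.

  For (ii), the condition was used only to show that $s_*=\infty$.
  Suppose $s_*<\infty$. The speed is bounded on $[T,s_*)$, so $x$ has
  a limit at $s_*$. This limit is zero because
  $|p_{k+1}|=\Gamma(|p_{k+1}-p_k|)\to0$. The positive number
  $M=\sup_{[s_k,s_*)}|x|$ then satisfies $M\le LM(s_*-s_k)$, which is
  false for large $k$.

  For (i), take the scalar plant $f(x,v)=v$ with $\phi(t)=t-1$,
  $K(x)=-x$, $L_K=1$, $S(x)=x^2/2$, $\gamma(q)=q^2/2$, and
  $\rho(q)=q+q^2/2$. Start from $x(0)=1$ with zero initial input. Then
  $x(s_k+h)=(1-h)p_k$ between events. By~\eqref{eq:trig}, each
  $h_k=t_{k+1}-t_k$ lies in $(0,1)$ and satisfies
  $h_k\le\theta|p_k|/4$. A bound $h_k\ge\delta>0$ would force
  $p_k\to0$ and hence $h_k\to0$, a contradiction.
\end{remark}

\section{Conclusions and Future Work}

We have reproved the stability and inter-event guarantees
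of~\citep{NTC} under Assumption~\ref{assum}, exact prediction, and a
locally Lipschitz triggering gain. Once events are indexed by their
arrival at the plant, the two guarantees reduce to the diameter bound
behind~\eqref{eq:delta} and the integrated
inequality~\eqref{eq:implicit}. The argument depends on the
identity~\eqref{eq:exact} and does not address prediction errors or
disturbances, for which a functional may still be useful. It would be
interesting to know how much of it survives when~\eqref{eq:exact}
holds only approximately.

\appendix
\section{Proof of the Classical Lemma~\ref{lem:fc}}

We first show that, for each $r>0$, the solutions of~\eqref{eq:open}
with $|x(0)|\le r$ and $|v|\le r$ are uniformly bounded on $[0,T]$.
This fact is due to~\citet[Prop.~5.1]{LSW96}; as there, we splice
inputs to produce a finite escape time. For $N\ge1$, let $\lambda_N$
be a Lipschitz constant of $f$ on $\{|x|\le r+N+2,\ |v|\le r\}$, and
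put $\varepsilon_N=2^{-N}e^{-\lambda_N(T+1)}$.

If the claim fails, there are such solutions $x_j$, $j\ge1$, that
reach norm $r+j$ by time $T$. For $N\le j$, let $\eta_{j,N}$ be the
first time at which $|x_j|=r+N$. By compactness and a diagonal
argument, we may assume that $(\eta_{j,N},x_j(\eta_{j,N}))$ converges
as $j\to\infty$ for each $N$. Passing to a further subsequence, we may
assume that these pairs differ by at most $\varepsilon_N$ for $j=N$
and $j=N+1$.

Concatenate $x_1$ on $[0,\eta_{1,1})$ and the pieces $x_{N+1}$ on
$[\eta_{N+1,N},\eta_{N+1,N+1})$, $N\ge1$, together with their inputs.
This gives an input $v$ with $|v|\le r$ and a curve $y$ that
solves~\eqref{eq:open} except for jumps at times $c_1<c_2<\cdots$. The
jump at $c_N$ has size at most $\varepsilon_N$, and
\begin{align*}
  c_N\le\eta_{N,N}+\sum_{i<N}\varepsilon_i\le T+1,\qquad
  |y|\le r+N\ \text{on }[0,c_N],\qquad |y(c_N)|=r+N.
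\end{align*}
Let $y_N$ solve~\eqref{eq:open}, with input $v$, backward from
$y_N(c_N)=y(c_N^-)$. We claim that $y_N$ exists on $[0,c_N]$ and that
$|y_N-y|\le1-2^{1-N}$ on $[0,c_N)$. This is clear for $N=1$. Assume it
for $N$. We have $y_{N+1}=y$ on $[c_N,c_{N+1})$, so
$|y_{N+1}(c_N)-y_N(c_N)|\le\varepsilon_N$. Going backward from $c_N$,
Gronwall's inequality gives $|y_{N+1}-y_N|\le2^{-N}$ as long as
$|y_{N+1}|\le r+N+2$. Since $|y_N|\le r+N+1$, this holds on all of
$[0,c_N]$, which proves the claim for $N+1$.

The $y_N$ therefore converge, uniformly on each $[0,c_i]$, to a
solution that stays within distance $1$ of $y$. Its norm at
$c_N\le T+1$ is at least $r+N-1$. With $v$ extended by zero, this
contradicts forward completeness.

Now put $r=|x(0)|+\sup_{[0,T)}|v|$. By the uniform bound just proved,
and since $f$ is $C^1$ with $f(0,0)=0$, there is a continuous
nondecreasing function $\lambda\ge0$ such that
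$|\dot x|\le\lambda(r)(|x|+r)$ almost everywhere on $[0,T]$.
Gronwall's inequality gives the lemma with
$\chi(r)=2re^{\lambda(r)T}$. \qed

\end{document}
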